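\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\HW}{\mathbf{H}^{(W)}}
\DeclareMathOperator{\per}{per}

\begin{document}
\sloppy

\title{The Optimal Column-Weight Exponent for the Minimum Distance of Type-1 Quasi-Cyclic LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum distance of a binary type-$1$ quasi-cyclic LDPC code with an $m\times n$ weight matrix, $n>m$, is bounded in terms of the column weights. For column weight $\ell\ge2$ the bound is $4(m+1)\beta_\ell^m$, where $\beta_\ell=((\ell!)^{\ell-1}/\ell)^{1/(\ell^2-\ell-1)}$. For every distribution of bounded column weights the bound is attained within a factor $O(m)$ by codes with $n=m+1$. A smaller exponent is obtained when $m/n$ is bounded away from one. The main tool is a strengthening of Br\`egman's inequality for connected graphs.
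\end{abstract}

\section{Introduction}
This paper is concerned with the largest minimum distance that a quasi-cyclic low-density parity-check (QC LDPC) code \cite{G,MD,F} can have when its column weights are given. Such a code is obtained from an $m\times n$ weight matrix by substituting circulants for the entries. If $n>m$, its minimum distance $D$ stays bounded however large the circulants are. We deal with binary type-$1$ codes, for which the weight matrix consists of zeros and ones.

In \cite{MD} the bound $D\le(m+1)!$ is proved for the all-one weight matrix, and in \cite{K} it is shown to be attained. In \cite{SV} the distance is bounded by a sum of permanents of submatrices of the given weight matrix; see also \cite{BS}. Frolov and Rybin \cite[Theorem~2]{FR} gave a bound which needs only the column weights $l_1\le\dots\le l_n$:
\begin{equation}\label{old}
D\le(m+1)\,k!\,\bar l^{\,m-k}.
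\end{equation}
Here $k\le m$ is the largest integer with $l_{m+2-k}\ge k$, and $\bar l$ is the mean of $l_2,\dots,l_{m+1-k}$. For constant column weight $\ell$ it grows as $\ell^m$. Combining \cite{SV} with Br\`egman's inequality \cite{Br} for permanents gives
\begin{equation}\label{breg}
D\le\sum_{j=1}^{m+1}\ \prod_{u\le m+1,\,u\ne j}(l_u!)^{1/l_u},
\end{equation}
which grows as $(\ell!)^{m/\ell}$. We know of no better exponent in terms of the column weights. An exponential dependence on $m$ is unavoidable in general, since there are asymptotically good QC LDPC codes of length $N$ with circulants of size $\Omega(N/\log N)$ \cite{PK}.

We determine the optimal exponent. Theorem~\ref{main} gives a bound which, like (\ref{old}), depends only on $l_1,\dots,l_{m+1}$. For column weight $3$ it grows as $1.644^m$, against $3^m$ in (\ref{old}) and $1.817^m$ in (\ref{breg}). If the weights are bounded, then for every choice of them some code with $n=m+1$ comes within a factor $O(m)$ of the bound (Theorem~\ref{tight}). For constant column weight $\ell\ge3$ the exponent is also approached by families of small positive rate (Theorem~\ref{posrate}). Row weights are not prescribed in these constructions. At design rate $R$ and column weights at most $\ell$ we lower the exponent by a further factor $(1-R)^{1/(\ell-1)}$ (Theorem~\ref{rate}); we do not claim that this last bound is optimal.

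The bounds rest on a new inequality for permanents, Theorem~\ref{perm}, which takes connectivity into account. The closest earlier results are the bound of \cite{Fo} for fully indecomposable matrices, in terms of the sum of the entries, and the bound of \cite{HK} for connected cubic graphs. Refinements of Br\`egman's inequality in another direction are given in \cite{DX}.

Section~\ref{prelim} fixes the notation. The upper bounds are proved in Section~\ref{upper}, and the matching codes are constructed in Section~\ref{lower}. One numerical lemma is checked in the Appendix.

\section{Preliminaries}\label{prelim}
Let $\HW\in\{0,1\}^{m\times n}$, $n>m$, be a matrix with column weights $1\le l_1\le\dots\le l_n$. Replacing each of its ones by a power of $x$ gives a matrix $\mathbf H(x)$ over $\F_2[x]/(x^s-1)$. The vectors $\mathbf c(x)$ with $\mathbf H(x)\mathbf c^T(x)=\mathbf 0$ form a \emph{type-$1$ QC LDPC code} $\mathcal C$ with weight matrix $\HW$ and circulant size $s$. Its length is $N=ns$, and its rate is at least the \emph{design rate} $R=1-m/n$. The weight of a vector of polynomials is the total number of its non-zero terms. The least weight of a non-zero codeword is denoted by $D(\mathcal C)$.

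We identify a $0/1$ matrix with the bipartite graph whose vertices are its rows and columns and whose edges are its ones. Adjacency is written $u\sim a$. The permanent $\per G$ is the number of perfect matchings of the graph $G$. A graph is \emph{balanced} if it has as many rows as columns. We write $\mathbf B_{I,J}$ for the submatrix of $\mathbf B$ with rows $I$ and columns $J$, and $\mathbf B_{\setminus j}$ for $\mathbf B$ without column $j$.

An $r\times(r+1)$ matrix $\mathbf B$ of zeros and ones is called a \emph{circuit} if $\per\mathbf B_{\setminus j}>0$ for all $j$.

\begin{remark}\label{circ}
A circuit is connected, because every component contains a column and every component not containing column $j$ is balanced. Further, let $J$ be a minimal set of columns of $\HW$ whose set $I$ of adjacent rows has $|I|<|J|$. By Hall's theorem $\HW_{I,J}$ is a circuit. Any $m+1$ columns contain such a set $J$.
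\end{remark}

\section{Minimum code distance}\label{upper}
We begin with the permanent bound, in the form with zero rows removed (see \cite[Theorem~8]{SV} and \cite{BS}). A short proof is included.

\begin{lemma}[Smarandache and Vontobel]\label{SV}
Suppose that all ones of the columns $J$ of $\HW$ lie in the rows $I$, and that $\mathbf B=\HW_{I,J}$ is a circuit. Then
\[
D(\mathcal C)\le\sum_{j\in J}\per\mathbf B_{\setminus j}.
\]
\end{lemma}
\begin{proof}
Fix $j_0\in J$ and a perfect matching of $\mathbf B_{\setminus j_0}$. Multiply the entries of $\mathbf H_{I,J}(x)$ outside this matching by a new variable $y$. By Laplace expansion, the resulting matrix annihilates the vector $\mathbf c(x,y)$ of its maximal minors. This vector is non-zero, since $c_{j_0}(x,0)$ is a monomial. Write $\mathbf c(x,y)=\sum_\nu(y-1)^\nu\mathbf c_\nu(x)$. The first non-zero $\mathbf c_\nu(x)$ is annihilated by $\mathbf H_{I,J}(x)$, so it becomes a codeword when padded with zeros. A term $x^ay^b$ of a minor contributes $\binom b\nu x^a$ to it, which gives the bound.
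\end{proof}

Br\`egman's inequality is an equality for disjoint unions of complete bipartite graphs, whereas a circuit is connected. The following functions measure the resulting loss. For an integer $k\ge2$ put
\[
q_k=\left(k^k/k!\right)^{1/(k^2-k-1)},
\]
\[
h_k(l)=\begin{cases}
\left(l!\,q_k^{\,l-1}\right)^{1/l},&1\le l\le k,\\
q_k^{\,l-k}\,h_k(k),&l>k.
\end{cases}
\]
When $k$ is fixed we write $q$ and $h$, and we put $\rho_l=h(l)/h(l-1)$. Note that $h(1)=1$. The next lemma is proved in the Appendix.

\begin{lemma}\label{num}
For every $k\ge2$ the following hold.
\begin{enumerate}
\item[(a)] $2\ge\rho_2\ge\dots\ge\rho_k=\rho_{k+1}=\dots=q>1$, and $q^k\le4$.
\item[(b)] $h(l)\rho_l^{\,l-1}\ge lq$ for $l\ge2$.
\item[(c)] If $d\ge1$, $t\ge2$, $l=d+t$ and $(k,l)\ne(3,3)$, then
\[
h(l)\rho_l^{\,d}\ge q\left(h(t)+\frac{d\,h(d)}{h(l-1)}\right).
\]
\end{enumerate}
\end{lemma}

\begin{theorem}\label{perm}
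Let $k\ge2$. Let $G$ be a balanced bipartite simple graph with $\kappa$ components, in which column $u$ has degree $l_u\ge1$. Then
\[
\per G\le q^{\kappa}w(G),\qquad w(G)=\prod_u\frac{h(l_u)}{q}.
\]
\end{theorem}
\begin{proof}
We use induction on the number of edges. The averaging in Step~2 follows Schrijver's proof of Br\`egman's inequality \cite{Sch}. The separating edges defined below also form a special case in \cite{HK}.

\emph{Step 1: reductions.} We may assume that $\per G>0$. Then all components are balanced, and both sides are multiplicative, so we may assume that $G$ is connected. A single edge gives equality. If some edge lies in no perfect matching, delete it. This adds at most one component and divides $w$ by at least $q$, by Lemma~\ref{num}(a), so the induction hypothesis applies.

Thus let $G$ be connected, with at least two columns and with every edge in a perfect matching. For any vertex $v$, exactly one component of $G-v$ has odd order, and every perfect matching matches $v$ into it. Hence $G$ has no cut vertex, and all degrees are at least $2$. Put $W=qw(G)$. We must show that $\per G\le W$.

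Call an edge $ua$, with column $u$ and row $a$, \emph{separating} if $G-u-a$ is disconnected. If $ua$ is not separating, then by induction
\begin{equation}\label{del}
\per(G-u-a)\le W\,\frac{q}{h(l_u-1)}\prod_{v\sim a}\rho_{l_v}^{-1}.
\end{equation}

\emph{Step 2: averaging.} Let $F$ be a balanced subgraph of $G$ with $f$ columns. Suppose that each perfect matching of $G$ determines a perfect matching $\tau$ of $F$. Let $M(u,a)$ be the number of perfect matchings of $G$ for which $\tau(u)=a$. Suppose that
\begin{equation}\label{hyp}
M(u,a)\le W\pi_a\,y_{ua}
\end{equation}
for all edges $ua$ of $F$, with positive $\pi_a$ and $y_{ua}$. Let $Y_u$ be the sum of $y_{ua}$ over the edges of $F$ at $u$. For a uniformly random perfect matching of $G$, Jensen's inequality gives
\[
-\mathbb E\ln\pi_{\tau(u)}\le\ln\mathbb E\,\pi_{\tau(u)}^{-1}\le\ln\frac{WY_u}{\per G}.
\]
We sum over $u$. Since $\tau$ is a bijection, we obtain
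\begin{equation}\label{avg}
\left(\frac{\per G}{W}\right)^{f}\le\prod_a\pi_a\prod_uY_u.
\end{equation}

\emph{Step 3: no separating edge.} Take $F=G$, $\pi_a=\prod_{v\sim a}\rho_{l_v}^{-1}$ and $y_{ua}=q/h(l_u-1)$. Then (\ref{hyp}) is (\ref{del}). Column $u$ contributes to the right side of (\ref{avg}) the factor
\begin{equation}\label{factor}
\frac{l_u\,q}{h(l_u-1)\,\rho_{l_u}^{\,l_u}}\le1,
\end{equation}
by Lemma~\ref{num}(b). Hence $\per G\le W$.

\emph{Step 4: a separating edge.} Choose a separating edge, with column $j$ and row $i$, and a component $V_1$ of $G-j-i$, so that $V_1$ has as few vertices as possible. Let $V_2$ be the union of the other components. All these components are balanced, since $ji$ lies in a perfect matching. Each of them has a neighbour of $i$ and a neighbour of $j$, since $G$ has no cut vertex.

For $\nu=1,2$ let $G_\nu$ be the subgraph induced by $V_\nu\cup\{i,j\}$, and let $w_\nu$ be the product of $h(l_u)/q$ over the columns of $V_\nu$, with degrees taken in $G$. Let $j$ have $d\ge1$ neighbours in $V_1$ and degree $t\ge2$ in $G_2$. Its degree in $G$ is $l=d+t$, and $W=w_1w_2h(l)$. By induction,
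\begin{equation}\label{side}
\per G_2\le w_2h(t),\qquad\per V_2\le w_2.
\end{equation}
The second inequality holds because every component of $V_2$ has a column which loses its edge to $i$, and this cancels the factor $q$ of the component.

The graph $G_1-u-a$ is connected for every edge $ua$ of $G_1$. For the edge $ji$ it equals $V_1$. For any other edge, those of $i,j$ that remain lie in one component. A second component would be a proper part of $V_1$ and a component of the disconnected graph $G-u-a$, contrary to the choice of $V_1$. It follows also that no edge inside $V_1$ is separating in $G$.

As $V_1$ is balanced, a perfect matching of $G$ matches either both of $i,j$ or neither of them into $V_1$. In the first case let $\tau$ be its restriction to $G_1$. In the second case let $\tau$ be its restriction to $V_1$ together with the edge $ji$. We apply Step~2 with $F=G_1$.

For a row $a$ of $G_1$ let $\omega_a$ be the product of $\rho_{l_v}^{-1}$ over the columns $v\in V_1$ adjacent to $a$. Put $\pi_a=\omega_a\theta_a$, where $\theta_i=h(d)/h(l)$, $\theta_a=1/\rho_l$ for the $d$ neighbours of $j$ in $V_1$, and $\theta_a=1$ otherwise. Let $u$ and $a$ denote a column and a row of $V_1$. For the four kinds of edges of $G_1$, the induction hypothesis, (\ref{del}) and (\ref{side}) give
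\begin{align*}
M(u,a)&=\per(G-u-a)\le\frac{W\pi_a\,q}{h(l_u-1)},\\
M(u,i)&=\per(G_1-u-i)\,\per V_2\\
&\le\frac{q\,w_1\omega_i\,h(d)}{h(l_u-1)}\,w_2=\frac{W\pi_i\,q}{h(l_u-1)},\\
M(j,a)&=\per(G_1-j-a)\,\per V_2\\
&\le q\,w_1\omega_a\,w_2=\frac{W\pi_a\,q}{h(l-1)},\\
M(j,i)&=\per V_1\,\per G_2\\
&\le q\,w_1\omega_i\,w_2h(t)=\frac{W\pi_i\,q\,h(t)}{h(d)}.
\end{align*}
These inequalities define the numbers $y$ in (\ref{hyp}). Every column of $V_1$ again contributes the factor (\ref{factor}) to (\ref{avg}). The remaining factor is
\[
Y_j\prod_a\theta_a=\frac{q}{h(l)\rho_l^{\,d}}\left(h(t)+\frac{d\,h(d)}{h(l-1)}\right).
\]
By Lemma~\ref{num}(c) it is at most $1$, unless $k=l=3$.

\emph{Step 5: the case $k=l=3$.} Now $d=1$ and $t=2$, so $V_2$ is connected too. We have
\begin{gather*}
q=4.5^{1/5}=1.3509\ldots,\quad h(2)=12^{1/5}=1.6437\ldots,\\
h(3)=q\,h(2)=2.2206\ldots
\end{gather*}
Define $A_\nu$ and $B_\nu$ by $\per V_\nu=A_\nu w_\nu$ and $\per G_\nu=(A_\nu+B_\nu)w_\nu$. We must show that
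\[
\Sigma=\frac{\per G}{w_1w_2}=A_1A_2+A_1B_2+A_2B_1\le h(3).
\]
By induction $A_\nu+B_\nu\le h(2)$ and
\[
A_\nu\le q\prod_{v\in V_\nu,\ v\sim i}\rho_{l_v}^{-1}\le1.
\]
Suppose that $i$ has two neighbours in $V_1$, or a neighbour of degree $2$ in $V_1$. Then $A_1\le\max\{1/q,\,q/h(2)\}<0.83$, and
\[
\Sigma\le A_1h(2)+B_1\le h(2)+A_1(h(2)-1)<2.18.
\]
The same argument applies to $V_2$.

Otherwise $i$ has exactly one neighbour $u_\nu$ in each $V_\nu$, and its degree is at least $3$. Then $B_\nu w_\nu=\per(G_\nu-u_\nu-i)$. This graph is connected, for a component not containing $j$ would make $u_\nu$ a cut vertex of $G$. Column $j$ has degree $1$ in it. By induction $B_\nu\le q/h(3)=1/h(2)$, and so $\Sigma\le1+2/h(2)<2.217<h(3)$.
\end{proof}

To state the bound for codes, put $g_k(1)=1$ and $g_k(l)=h_k(l)/q_k$ for $l\ge2$. Thus $g_k(l)=(l!/q_k)^{1/l}$ for $2\le l\le k$, and each further unit of weight multiplies $g_k$ by $q_k$. The function $g_k$ is non-decreasing, because $g_k(2)=\sqrt{2/q_k}\ge1$. Define
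\[
\Gamma=\min_{k\ge2}\prod_{j=1}^{m+1}g_k(l_j),
\]
\[
\beta_\ell=g_\ell(\ell)=\left(\frac{(\ell!)^{\ell-1}}{\ell}\right)^{1/(\ell^2-\ell-1)}.
\]
Since $q_k$ decreases with $k$, only $k\le\max\{2,l_{m+1}\}$ need be considered in the minimum.

\begin{theorem}\label{main}
Let $\mathcal C$ be a type-$1$ QC LDPC code with an $m\times n$ weight matrix, $n>m$, whose column weights are $1\le l_1\le\dots\le l_n$. Then for every $k\ge2$
\begin{equation}\label{new}
D(\mathcal C)\le\sum_{j=1}^{m+1}q_k^{\,l_j}\prod_{u\le m+1,\,u\ne j}g_k(l_u).
\end{equation}
In particular,
\begin{equation}\label{newG}
D(\mathcal C)\le4(m+1)\,\Gamma,
\end{equation}
and $D(\mathcal C)\le4(m+1)\beta_\ell^m$ whenever $\ell\ge\max\{2,l_{m+1}\}$.
\end{theorem}
\begin{proof}
By Remark~\ref{circ} there is a circuit $\mathbf B=\HW_{I,J}$ with $J\subseteq\{1,\dots,m+1\}$ to which Lemma~\ref{SV} applies. Since $\mathbf B$ is connected, $\mathbf B_{\setminus j}$ has at most $l_j$ components. Theorem~\ref{perm} gives
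\[
\per\mathbf B_{\setminus j}\le q_k^{\,l_j}\prod_{u\in J\setminus\{j\}}g_k(l_u).
\]
As $g_k\ge1$, inequality (\ref{new}) follows. By Lemma~\ref{num}(a), $h(l)\ge q^{l-1}$, so $q^{l}\le q^2g_k(l)\le4g_k(l)$. This proves (\ref{newG}). For the last claim take $k=\ell$ in (\ref{new}) and use $q_\ell^\ell\le4$.
\end{proof}

\begin{example}
Take the distribution of \textup{\cite[Example~2]{FR}}, with $12$, $24$ and $12$ columns of weights $2$, $3$ and $4$, and let $m=24$. The right sides of \textup{(\ref{old})} and \textup{(\ref{breg})} are about $2.8\cdot10^{10}$ and $2.4\cdot10^6$. The right side of \textup{(\ref{new})} with $k=3$ is about $2.5\cdot10^5$.
\end{example}

The bounds above use only $m+1$ columns. When more are available, we can choose columns which meet fewer rows.

\begin{theorem}\label{rate}
Let $\mathcal C$ be a type-$1$ QC LDPC code with an $m\times n$ weight matrix whose column weights are at most $\ell$, where $2\le\ell\le m<n$. Put
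\[
\mu=\ell+\left\lfloor(m-\ell+1)(m/n)^{1/(\ell-1)}\right\rfloor.
\]
Then $\mu\le m$ and
\begin{equation}\label{newR}
D(\mathcal C)\le4(\mu+1)\beta_\ell^{\mu}.
\end{equation}
\end{theorem}
\begin{proof}
The inequality $\mu\le m$ follows from $m<n$. Choose $\mu$ rows uniformly at random. The expected number of columns whose ones all lie in these rows is at least
\[
n\prod_{i=0}^{\ell-1}\frac{\mu-i}{m-i}\ge\frac{n\mu}{m}\left(\frac{\mu-\ell+1}{m-\ell+1}\right)^{\ell-1}>\mu.
\]
So some $\mu+1$ columns have all their ones in $\mu$ rows. Apply Theorem~\ref{main} to this submatrix and pad the codeword with zeros.
\end{proof}

\begin{remark}
Table~\ref{tab} compares the exponents. We have $\beta_\ell=(\ell!/q_\ell)^{1/\ell}<(\ell!)^{1/\ell}$ for every $\ell\ge2$. For small $m$, or for weights comparable to $m$, the bounds \textup{(\ref{old})} and \textup{(\ref{breg})} may still be the smaller ones.
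\end{remark}

\begin{table}[t]
\centering
\caption{Limit of the $m$-th root of each bound, column weight $\ell$}
\label{tab}
\begin{tabular}{l|ccccc}
$\ell$&2&3&4&5&6\\\hline
Bound (\ref{old})&2&3&4&5&6\\
Bound (\ref{breg})&1.414&1.817&2.213&2.605&2.994\\
Theorem~\ref{main}&1&1.644&2.097&2.517&2.923\\
Theorem~\ref{rate}, $R=1/2$&1&1.421&1.800&2.173&2.544
\end{tabular}
\end{table}

\begin{corollary}
Suppose that $D(\mathcal C)\ge\delta N$ with $\delta>0$. Then $s\le4\Gamma/\delta$. Under the assumptions of Theorem~\ref{rate}, also
\[
\ln s\le\left((1-R)^{1/(\ell-1)}m+\ell\right)\ln\beta_\ell+\ln(4/\delta).
\]
\end{corollary}
\begin{proof}
Use $N=ns$ and $\mu+1\le m+1\le n$ in (\ref{newG}) and (\ref{newR}).
\end{proof}

\section{Tightness of the bounds}\label{lower}
The \emph{generic matrix} $\mathbf X$ of a $0/1$ matrix is obtained by replacing its ones by distinct variables. Its kernel is taken over the ring of Laurent polynomials over $\F_2$. The following lemma passes from $\mathbf X$ to circulants. The argument is the one used for the all-one matrix in \cite{K}, and is based on the cycle conditions of \cite{F}.

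\begin{lemma}\label{transfer}
Suppose that every non-zero vector in the kernel of the generic matrix of $\HW$ has weight at least $W$, where $W$ is a positive integer. Then for all sufficiently large $s$ there is a type-$1$ code with weight matrix $\HW$, circulant size $s$ and $D(\mathcal C)\ge W$.
\end{lemma}
\begin{proof}
Number the ones of $\HW$ by $e=0,\dots,E-1$. Replace the $e$-th one by $x^{a_e}$, where $a_e=(2W+1)^e$, and let $s>(2W+1)^E$. If $\sum_e\nu_ea_e\equiv0\pmod s$ with integers $|\nu_e|\le2W$, then all $\nu_e$ vanish.

Suppose that a codeword of minimum weight has weight less than $W$. Its non-zero positions and the checks containing them form a subgraph of the Tanner graph, which is connected by minimality. An edge of type $e=(i,j)$ joins position $t$ of block $j$ to check $t+a_e$ of block $i$. A cycle of the subgraph has fewer than $2W$ edges. The signed numbers $\nu_e$ of its edges of each type satisfy the congruence above, so they vanish.

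We can therefore label the vertices by vectors $\mathbf z\in\mathbb Z^E$ so that passing from a position to a check along an edge of type $e$ adds the $e$-th unit vector. The index of a vertex in its block is congruent to $\sum_ez_ea_e$ plus a constant. Hence distinct positions of one block have distinct labels. Replace each non-zero position by the monomial with exponent vector $\mathbf z$. Every check then receives an even number of equal monomials. We obtain a non-zero kernel vector of weight less than $W$, a contradiction.
\end{proof}

\begin{lemma}\label{generic}
Let $\mathbf X$ be the generic matrix of a circuit $\mathbf B$. Let $\mathbf X\mathbf c^T=\mathbf 0$, where $\mathbf c\ne\mathbf 0$ may involve further variables. Then $c_j$, regarded as a Laurent polynomial in the variables of $\mathbf X$, has at least $\per\mathbf B_{\setminus j}$ terms.
\end{lemma}
\begin{proof}
The minors $\Delta_j=\det\mathbf X_{\setminus j}$ are non-zero, and the vector $(\Delta_j)$ spans the kernel over the field of fractions. The minor $\Delta_j$ involves no variable of column $j$, so the minors have no common factor. By unique factorization $c_j=f\Delta_j$ for a non-zero Laurent polynomial $f$.

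The $\per\mathbf B_{\setminus j}$ exponent vectors of $\Delta_j$ are distinct $0/1$ vectors. So each of them is the unique maximizer of some linear functional, which we may choose to have a unique maximizer among the exponents of $f$ as well. The sum of the two maximizers is a sum of an exponent of $f$ and an exponent of $\Delta_j$ in only one way. These sums are therefore distinct, and all of them occur in $f\Delta_j$.
\end{proof}

The extremal circuits are trees of all-one blocks.

\begin{lemma}\label{tree}
Let weights between $1$ and $m$ be prescribed for $m+1$ columns, one of which is called the root. Suppose that the other columns are split into groups of sizes $t_1,\dots,t_b$, and that each column has weight at least the size of its group. Call the difference the excess of the column. If the total excess is at least $b-1$, then there is an $m\times(m+1)$ circuit with the prescribed weights whose permanent, with the root deleted, is at least $t_1!\cdots t_b!$.
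\end{lemma}
\begin{proof}
Give a group of size $t$ its own $t$ rows and fill this square block with ones. Order the blocks by non-increasing excess. Then for $i\le b$ the first $i-1$ blocks have total excess at least $i-1$. Attach the first block to the root, and each later block to a column of an earlier block, by placing a one of that column in the first row of the block. The excess suffices for this.

The matrix is a circuit. Indeed, given a column $j$ other than the root, follow the chain of attachments from the root to the block of $j$ and match along the attaching ones. After $j$ is deleted, the unmatched part of every block is a square all-one matrix, and the matching can be completed. With the root deleted, the blocks give $t_1!\cdots t_b!$ perfect matchings. Finally, place the unused ones of each column in any of its zero positions. This decreases no permanent.
\end{proof}

\begin{theorem}\label{tight}
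For every $\ell\ge2$ there is $\eta_\ell>0$ with the following property. For any $m$, any weights $1\le l_1\le\dots\le l_{m+1}\le\min\{\ell,m\}$ and all sufficiently large $s$, there is a type-$1$ QC LDPC code with circulant size $s$ and an $m\times(m+1)$ weight matrix with these column weights such that
\[
D(\mathcal C)\ge\eta_\ell\,\Gamma.
\]
If all the weights equal $\ell$, the code can be chosen so that $D(\mathcal C)\ge\eta_\ell\beta_\ell^m$.
\end{theorem}
\begin{proof}
Put $\eta_\ell=2^{-\ell^2}/\prod_{t\le\ell}t!$. By Lemma~\ref{num}(a), $g_k(l)\le2^{l-1}$. If at most $\ell$ weights exceed $1$, then $\eta_\ell\Gamma\le1$ and any code will do. Otherwise give each column of weight $1$ a row of its own. Such columns are zero in every codeword and do not affect $\Gamma$. So we may assume that all $l_j\ge2$ and $m\ge\ell$.

Let column $m+1$ be the root. We assign a group size $t_j\le l_j$ to each $j\le m$ and keep track of
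\[
S=\sum_{j=1}^m\left(l_j-t_j-\frac1{t_j}\right).
\]
Start with all $t_j=1$, so that $S\ge0$. In round $k=2,3,\dots$ raise $t_j$ from $k-1$ to $k$ for the columns with $l_j\ge k$, one at a time. Each step lowers $S$ by $1-1/(k^2-k)$, and at the end $S$ would be negative. Stop just before $S$ becomes negative, and let $k$ be the current round.

Then $0\le S<1$. Moreover $t_j=l_j$ if $l_j<k$, and $t_j\in\{k-1,k\}$ otherwise. Since $\rho_l=q_k$ for $l\ge k$, in both cases
\[
g_k(l_j)=(t_j!)^{1/t_j}\,q_k^{\,l_j-t_j-1/t_j}.
\]
Consequently
\[
\Gamma\le\prod_{j=1}^{m+1}g_k(l_j)\le2^{\ell}\prod_{j=1}^m(t_j!)^{1/t_j}.
\]

For each $t\ge2$ reset fewer than $t$ of the sizes $t_j=t$ to $1$, so that the number of the others is divisible by $t$. This does not decrease $S$, and it divides the last product by at most $\prod_{t\le\ell}t!$. Now form the groups. Their number is $\sum_j1/t_j$, which is at most the total excess because $S\ge0$. Lemma~\ref{tree} gives a circuit whose permanent without the root is at least $\eta_\ell\prod_jg_k(l_j)$. Lemmas~\ref{generic} and~\ref{transfer} give the code.

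If all the weights equal $\ell$, then $S=m(\ell-k-1/k)\ge0$ at the end of each round $k<\ell$. So the process stops in round $\ell$, and $\prod_jg_\ell(l_j)\ge\beta_\ell^m$.
\end{proof}

The codes of Theorem~\ref{tight} have design rate $1/(m+1)$. We show next that $\beta_\ell$ is also the best base valid for all families of positive rate.

\begin{theorem}\label{posrate}
Let $\ell\ge3$ and $\varepsilon>0$. There is $R>0$ such that, for infinitely many $m$, some type-$1$ QC LDPC code with $m$ rows in its weight matrix, all column weights equal to $\ell$ and design rate $R$ has
\[
D(\mathcal C)\ge\beta_\ell^{(1-\varepsilon)m}.
\]
\end{theorem}
\begin{proof}
Fix a rational $\delta\in(0,1/2)$. Let $n_0$ be a large integer such that $m_0=(1-\delta)n_0$ and $\gamma=(1-2\delta)n_0$ are integers. We first construct a concentrator by the usual random argument \cite{P}. Let each of $n_0$ nodes choose independently a uniformly random set of $K$ out of $m_0$ \emph{shared} rows. The probability that some $t\le\gamma$ nodes choose fewer than $t$ rows in all is at most
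\[
\sum_{t=1}^{\gamma}\binom{n_0}t\binom{m_0}t\left(\frac t{m_0}\right)^{Kt}\le\sum_{t\ge1}\left(2e^2(1-\delta)^{K-2}\right)^t.
\]
This is less than $1$ if $K=p(\ell-2)+1$ and $p\ge2$ is large in terms of $\delta$. Fix such a $p$ and a choice without this defect. By Hall's theorem any $\gamma$ or fewer nodes can be matched to distinct shared rows.

Next apply Lemma~\ref{tree} to a root of weight $1$ and to columns of weight $\ell$ forming $a$ groups of size $\ell-1$ and $a(\ell-2)+1$ groups of size $\ell$. The total excess is $a(\ell-1)$, one less than the number of groups. We get a circuit with $r=a(\ell^2-\ell-1)+\ell$ rows. Call its square part without the root a \emph{gadget}. The permanent $P$ of the gadget satisfies
\[
P\ge\left((\ell!)^{\ell-1}/\ell\right)^a\ell!\ge\beta_\ell^{\,r}.
\]

Replace each node by a path of $p$ columns, consecutive columns being joined by a new row of weight $2$. Make the first column of the path the root of its own gadget. To reach weight $\ell$ the columns of the path need $p\ell-2(p-1)-1=K$ more ones. Place these in the shared rows chosen by the node. The resulting weight matrix has
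\[
n=n_0(p+r),\qquad m=n-\delta n_0,\qquad R=\frac\delta{p+r}.
\]

For a set $U$ of at most $\gamma$ nodes, let $\mathbf X_U$ be its generic matrix with the rows and columns of the gadgets of $U$ deleted. We claim that every non-zero $\mathbf c$ in the kernel of $\mathbf X_U$ has weight at least $P^{\gamma-|U|}$. The proof is by downward induction on $|U|$, and counts coefficients in the manner of \cite{DKW}. The case $|U|=\gamma$ is trivial, so let $|U|<\gamma$.

Gadgets are non-singular, so $\mathbf c$ is non-zero on some path. On each path its entries are all zero or all non-zero. The columns of any $\gamma$ or fewer paths can be matched to distinct shared rows and joining rows, so they are linearly independent on those rows. Hence $\mathbf c$ is non-zero on more than $\gamma$ paths, and in particular on the path of some node $v\notin U$.

Expand $\mathbf c=\sum_\alpha\mathbf y^\alpha\mathbf c_\alpha$ in the variables $\mathbf y$ of the rows of the gadget of $v$. The other rows involve neither these variables nor the columns of this gadget. So every $\mathbf c_\alpha$, with these columns dropped, lies in the kernel of $\mathbf X_{U\cup\{v\}}$. By Lemma~\ref{generic} at least $P$ of the $\mathbf c_\alpha$ are non-zero at the root of the gadget. The claim follows by induction.

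Taking $U=\emptyset$ and applying Lemma~\ref{transfer}, we obtain codes with
\[
D(\mathcal C)\ge\beta_\ell^{\,r\gamma}\ge\beta_\ell^{(1-2\delta)\,mr/(p+r)}.
\]
It remains to choose $\delta$ small, then $p$, then $a$ large, and to let $n_0$ grow.
\end{proof}

\section{Conclusion}
For bounded column weights, the best bound on the minimum distance of type-$1$ QC LDPC codes in terms of the $m+1$ smallest weights is $\Gamma$, up to a factor $O(m)$. For constant weight $\ell$ the optimal base of the exponential is $\beta_\ell$. The optimal exponent at a prescribed positive rate, or with prescribed row weights, remains open.

\section*{Appendix: Proof of Lemma~\ref{num}}
Put $L_t=\ln(t^t/t!)$, $\lambda_t=\ln q_t=L_t/(t^2-t-1)$ and $\lambda=\lambda_k$. We have $L_1=0$, and the differences $L_{t+1}-L_t=t\ln(1+1/t)$ increase from $\ln2$ and stay below $1$. Hence
\begin{equation}\label{L}
\ln2\le\frac{L_t}{t-1}<1\ \ (t\ge2),\qquad\frac{L_t}{t-1}>\frac34\ \ (t\ge3),
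\end{equation}
the latter because $L_3/2=0.752\ldots$ In particular $k\lambda>2/3$. For $t\ge2$ we have $(L_{t+1}-L_t)(t^2-t)<2tL_t$, so both $L_t/(t^2-t)$ and $\lambda_t$ decrease with $t$.

\emph{Part (a).} A direct calculation gives, for $2\le l\le k$,
\begin{equation}\label{rho}
\ln\rho_l=\frac{L_l+\lambda}{l^2-l}=\frac{(l^2-l-1)\lambda_l+\lambda}{l^2-l}.
\end{equation}
So $\rho_l$ decreases on this range, from $\rho_2=\sqrt{2q}\le2$ to $\rho_k=q$. Also $q_2^2=4$, and $k\lambda<6/5<\ln4$ for $k\ge3$ by (\ref{L}). We record two more consequences of (\ref{rho}): $\ln\rho_l\le\lambda_l$ for $2\le l\le k$, and $\ln\rho_l\ge L_l/(l^2-l)$ for all $l\ge2$.

\emph{Part (b).} For $l\le k$ we have $h(l)\rho_l^{\,l-1}=h(l)^l/h(l-1)^{l-1}=lq$. Taking $l=k$ and using $\rho_k=q$, we get
\begin{equation}\label{geo}
h(l)=kq^{\,l+2-2k}\qquad(l\ge k-1).
\end{equation}
For $l>k$ this gives
\[
h(l)\rho_l^{\,l-1}/q=kq^{2(l-k)}\ge k+2k\lambda(l-k)\ge l.
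\]

\emph{Part (c), $d\ge2$.} By (a), $h(d)/h(l-1)\le\rho_l^{1-t}$. So it is enough to prove that
\begin{equation}\label{suff}
h(l)\rho_l^{\,l-1}/q\ge h(t)\rho_l^{\,t-1}+d.
\end{equation}

First let $t\le k-2$. By (b) it suffices to show that $h(t)\rho_l^{\,t-1}\le t$. Both $\lambda$ and $\ln\rho_l$ are at most $\lambda_{t+2}$, so
\[
t\ln\frac{h(t)\rho_l^{\,t-1}}{t}\le(t^2-1)\lambda_{t+2}-L_t.
\]
The right side is non-positive if and only if
\[
(t^2-1)(L_{t+2}-L_t)\le(3t+2)L_t.
\]
For $t\ge3$ this follows from (\ref{L}) and $2(t+1)\le\frac34(3t+2)$. For $t=2$ it says that $(32/3)^3\le2^{11}$, which is true.

Now let $t\ge k-1$. Then $\rho_l=q$, and by (\ref{geo})
\begin{align*}
h(l)q^{l-2}-h(t)q^{t-1}&=kq^{2(t-k+1)}\left(q^{2d-2}-q^{-1}\right)\\
&\ge2k\sinh\frac{(2d-1)\lambda}2\\
&\ge\tfrac23(2d-1)\ge d.
\end{align*}
This proves (\ref{suff}).

\emph{Part (c), $d=1$.} The claim is that
\[
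T=h(t+1)^2/q-h(t)^2\ge1.
\]
Let $t\in\{2,3\}$. If $k\le t$, then $q>4/3$ and $h(t)\ge2$, so $T=(q-1)h(t)^2>1$. The case $k=3$, $t=2$ is excluded. If $k\ge4$, then $1<q\le q_4<5/4$, and $T$ equals
\[
(36q)^{1/3}-2q\quad\text{or}\quad(24q)^{1/2}-(6q^2)^{2/3}.
\]
Both functions are concave. They exceed $1.3$ at $q=1$ and $1.03$ at $q=5/4$.

Let $t\ge4$ and put $b_t=(t!)^{1/t}$. Iterating (b) gives $h(t)^t\ge t!\,q^{t-1}$, so $h(t)^2\ge qb_t^2$. The number $\rho=\rho_{t+1}$ satisfies $\rho\ge q$ and
\[
\ln\rho\ge L_{t+1}/(t^2+t)=\ln(b_{t+1}/b_t).
\]
Therefore
\[
T\ge b_t^2(\rho^2-q)\ge b_t^2\rho(\rho-1)\ge b_{t+1}(b_{t+1}-b_t).
\]
For $t=4$ the right side exceeds $1.02$, as $b_4=2.2133\ldots$ and $b_5=2.6051\ldots$ For $t\ge5$ put $z=(t+1)/b_t=(b_{t+1}/b_t)^{t+1}$. Then $\ln z=L_{t+1}/t$, so $2\le z<e$ by (\ref{L}), and
\[
b_{t+1}-b_t\ge b_t\ln\frac{b_{t+1}}{b_t}=\frac{\ln z}z\ge\frac{\ln2}2.
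\]
Since $b_{t+1}\ge b_6>2.99$, we get $T>1$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{G} R. G. Gallager, \emph{Low-Density Parity-Check Codes}. Cambridge, MA: MIT Press, 1963.
\bibitem{MD} D. J. C. MacKay and M. C. Davey, ``Evaluation of Gallager codes for short block length and high rate applications,'' in \emph{Codes, Systems, and Graphical Models}. New York: Springer, 2001, pp. 113--130.
\bibitem{F} M. P. C. Fossorier, ``Quasi-cyclic low-density parity-check codes from circulant permutation matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 8, pp. 1788--1793, 2004.
\bibitem{K} K. Kasai, ``CPM-LDPC codes attaining the minimum-distance bound,'' arXiv:2609.16836, 2026.
\bibitem{SV} R. Smarandache and P. O. Vontobel, ``Quasi-cyclic LDPC codes: Influence of proto- and Tanner-graph structure on minimum Hamming distance upper bounds,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 2, pp. 585--607, 2012.
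\bibitem{BS} B. K. Butler and P. H. Siegel, ``Bounds on the minimum distance of punctured quasi-cyclic LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 7, pp. 4584--4597, 2013.
\bibitem{FR} A. Frolov and P. Rybin, ``Upper bounds on the minimum distance of quasi-cyclic LDPC codes revisited,'' arXiv:1401.2120, 2014.
\bibitem{Br} L. M. Br\`egman, ``Some properties of nonnegative matrices and their permanents,'' \emph{Soviet Math. Dokl.}, vol. 14, pp. 945--949, 1973.
\bibitem{PK} P. Panteleev and G. Kalachev, ``Quantum LDPC codes with almost linear minimum distance,'' arXiv:2012.04068, 2020.
\bibitem{Fo} T. H. Foregger, ``An upper bound for the permanent of a fully indecomposable matrix,'' \emph{Proc. Amer. Math. Soc.}, vol. 49, pp. 319--324, 1975.
\bibitem{HK} P. Horak and D. Kim, ``Connected cubic graphs with the maximum number of perfect matchings,'' arXiv:2006.13459, 2020.
\bibitem{DX} Y. Du and B. Xue, ``Alternative bounds for perfect matchings in bipartite graphs,'' arXiv:2607.15549, 2026.
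\bibitem{Sch} A. Schrijver, ``A short proof of Minc's conjecture,'' \emph{J. Combin. Theory Ser. A}, vol. 25, pp. 80--83, 1978.
\bibitem{P} M. S. Pinsker, ``On the complexity of a concentrator,'' in \emph{Proc. 7th Int. Teletraffic Congress}, Stockholm, 1973.
\bibitem{DKW} J. Draisma, T. Kahle, and F. Wiersig, ``No short polynomials vanish on bounded rank matrices,'' arXiv:2112.11764, 2021.
\end{thebibliography}

\end{document}
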